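# Global Convergence and Sharp Rates for Distributed Learning of Generalized Linear Causal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DARLS algorithm of Ye, Amini and Zhou learns a causal graph on $p$ variables from $n$ observations held by $K$ machines. It scores each ordering of the variables by a distributed approximate Newton iteration. The known guarantee for this iteration is local, covers bounded scalar variables, and gives a contraction factor of order $p^{3/2}\log(np)/\sqrt m$, where $m$ is the smallest local sample size. We show that the same iteration converges from every starting point, for bounded scalar and multi-logit variables, once $m$ is of order $p^2$. Each step reduces the error in the information norm by a factor of order $\sqrt{pK/n}$. At a nondegenerate Group Lasso solution, the geometric rate improves to $pK/n$, although the penalty is not smooth. These orders are stated up to logarithms, and both the threshold $p^2$ and the rate $pK/n$ are optimal in that sense. For unbounded variables we prove convergence under moment conditions, and we show that it can fail in a Poisson network with infinite Fisher information.

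## 1 Introduction

A causal model for variables $X_1,\dots,X_p$ is commonly specified by a directed acyclic graph (DAG) and one conditional distribution per node. If $pa_j$ denotes the values taken by the parents of $X_j$, the joint density is
$$p(x^1,\dots,x^p)=\prod_{j=1}^p p(x^j\mid pa_j).$$
The observations needed to learn such a model often belong to several institutions that cannot pool them. One then wants to reproduce the pooled estimate by exchanging a few short messages.

Ye, Amini and Zhou (2022) proposed the DARLS algorithm for this task. It uses generalized linear models for the conditional distributions and searches over orderings of the nodes. Each ordering is scored by the DANE iteration of Shamir, Srebro and Zhang (2014), applied to a Group Lasso penalized likelihood. Their Theorem 1 shows that this iteration contracts on a ball around the pooled estimate, with a factor of order
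$$\frac{p^{3/2}\log(np)}{\underline b_p\,\lambda_{\min}(\Sigma)\sqrt m}.\tag{1}$$
Here $\Sigma$ is the second-moment matrix of the data, and $\underline b_p$ is a lower bound on the curvature of the log-partition function throughout the ball. For binary data and a ball of fixed radius, $\underline b_p$ is exponentially small in $\sqrt p$. The theorem requires bounded scalar variables. Its authors leave open the extensions to multi-logit variables, unbounded variables and diverging $p$.

Sharper results are available for DANE and the related surrogate likelihood method (Jordan, Lee and Yang, 2019) in regression. Fan, Guo and Wang (2023) bound the contraction factor by the relative discrepancy between local and pooled Hessians, for any convex penalty. They also show that averaging the local solutions squares this factor, as Shamir et al. (2014) did for quadratic losses, but this requires a twice differentiable penalty. Both bounds need a start inside a ball on which the objective is strongly convex and the Hessians are close. Hendrikx et al. (2020) bound the Hessian discrepancy on a bounded domain. Their bound has order $p^{3/2}/\sqrt m$ for bounded coordinates and $\sqrt{p/m}$ for sub-Gaussian vectors. Yuan and Li (2020) obtain global convergence for smooth, strongly convex losses by adding a line search.

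In this paper we prove that the unmodified iteration converges globally for bounded scalar and multi-logit nodes, although their losses are not strongly convex (Theorem 1, Section 4.1). Curvature enters only at the fitted values, and no sub-Gaussian condition is used. Up to logarithms, the contraction factor is $\sqrt{pK/n}$ and the required local sample size is $p^2$. The same theorem gives local convergence for unbounded variables.

Our second result is that averaging squares the rate for the nonsmooth Group Lasso as well (Theorem 2, Section 4.2). The price is a prefactor that does not depend on the number of iterations. We verify that this prefactor is bounded in probability in the asymptotic setting of Ye et al. (2022). Finally, we give matching lower bounds for the rate and the sample size, and an example showing that boundedness cannot simply be dropped (Theorem 3, Section 4.3).

Section 2 recalls the model and Section 3 the algorithm. The results are stated in Section 4 and discussed in Section 5. The supplementary material contains all proofs.

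## 2 Generalized linear DAG models

We follow the model of Ye et al. (2022). The value of $X_j$ is a vector $x^j\in\mathbb R^{d_j}$. A numerical variable has $d_j=1$, and a categorical variable with $d_j+1$ classes is coded by $d_j$ indicators. Stack $x=[1,x^1,\dots,x^p]\in\mathbb R^{d+1}$, where $d=\sum_jd_j$. In a generalized linear DAG (GLDAG),
$$p(x^j\mid pa_j)=c_j(x^j)\exp\{\langle\beta_j^\top x,x^j\rangle-b_j(\beta_j^\top x)\}.$$
The block $\beta_{ij}$ of $\beta_j\in\mathbb R^{(d+1)\times d_j}$ vanishes unless $X_i$ is a parent of $X_j$, and the first row of $\beta_j$ is an intercept. Each exponential family is taken to be minimal with an open natural parameter space. Thus $b_j$ is smooth with $\nabla^2b_j\succ0$ on that space, and $b_j=+\infty$ outside it.

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes a constant that may change between lines. It is absolute, except in asymptotic statements about a fixed model.

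**Definition 1.** A node is *bounded* if it is multi-logit, or if it is scalar with bounded support. We write $\tau$ for the diameter of its support.

The definition places no restriction on the parents. The first three derivatives of $b=b_j$ are the mean, the covariance and the third central moment. A bounded node therefore satisfies, for all $\eta,\eta',t$,
$$\|\nabla b(\eta)-\nabla b(\eta')\|\le\tau,\qquad \nabla^2b(\eta)\preceq\frac{\tau^2}{4}I,\qquad \pm\nabla^3b(\eta)[t]\preceq\tau\|t\|\,\nabla^2b(\eta).\tag{2}$$
The last property is the generalized self-concordance of Bach (2010).

## 3 Distributed DAG learning

### 3.1 Global objective function

Fix an ordering $\pi$, and let $\mathcal D(\pi)$ be the space of parameters compatible with it. DARLS scores $\pi$ by minimizing the pooled negative log-likelihood plus a penalty over $\mathcal D(\pi)$. We allow any penalty that is a sum of finite convex functions of $\beta_1,\dots,\beta_p$. This includes the convex group penalties of Ye et al. (2022).

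Both the objective and the algorithm then separate over nodes. We therefore fix a node $j$ and suppress it in the notation. Let $\beta\in\mathbb R^D$ collect the free entries of $\beta_j$, so that $D=d_j(1+\sum_{i\prec_\pi j}d_i)$. Write the linear predictor of observation $x_h$ as $Z_h\beta$, with $Z_h\in\mathbb R^{d_j\times D}$, and put $y_h=x_h^j$. For $\mathcal I\subset[n]$ define
$$\ell_{\mathcal I}(\beta)=\frac1{|\mathcal I|}\sum_{h\in\mathcal I}\big[b(Z_h\beta)-\langle Z_h\beta,y_h\rangle\big].$$
The global objective is $F=\ell+\rho$, where $\ell=\ell_{[n]}$ and $\rho$ is the penalty for this node.

### 3.2 Local objective functions and distributed optimization

Machine $k$ holds the observations indexed by $\mathcal I_k$. Put $n_k=|\mathcal I_k|$, $w_k=n_k/n$, $m=\min_kn_k$ and $\ell_k=\ell_{\mathcal I_k}$. The iteration is $\beta^{(t+1)}=\Phi(\beta^{(t)})$, where
$$\Phi(\beta)=\sum_kw_k\varphi_k(\beta),\qquad \varphi_k(\beta)=\operatorname*{argmin}_{\xi}\big\{\ell_k(\xi)+\rho(\xi)-\langle\nabla\ell_k(\beta)-\nabla\ell(\beta),\xi\rangle\big\}.\tag{3}$$
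We write $\Phi_\pi$ for the map on $\mathcal D(\pi)$ that applies (3) to every node.

Our finite-sample bounds treat the pooled data as fixed and $(\mathcal I_k)$ as a uniformly random partition with the given sizes. This covers i.i.d. sampling, because randomly relabeling an i.i.d. sample changes neither its law nor $F$. The penalty and all quantities introduced below may depend on the pooled data, but not on the partition.

## 4 Theoretical guarantees

We first establish contraction, then improve the rate for the Group Lasso, and finally give lower bounds. The upper bounds do not require $\pi$ to be a correct ordering.

### 4.1 Distributed estimate convergence

We need the pooled estimate to exist.

**(A1)** $F$ has a minimizer $\widehat\beta$, and $H=\nabla^2\ell(\widehat\beta)$ is positive definite.

Errors are measured in the information norm $\|\beta\|_H=\|H^{1/2}\beta\|$. Put $\widehat\eta_h=Z_h\widehat\beta$ and $A_h=Z_hH^{-1/2}$, and define
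$$g_h(u)=\nabla b(\widehat\eta_h+A_hu)-\nabla b(\widehat\eta_h),\qquad G(u)=\frac1n\sum_hA_h^\top g_h(u).$$
Note that $\nabla G(0)=I$. Let $r>0$, $B_h>0$ and $M\ge0$ satisfy the following conditions.

**(A2)** For all $h$ and $\|u\|\le r$, the point $\widehat\eta_h+A_hu$ lies in the natural parameter space, and
$$\|\nabla^2b(\widehat\eta_h+A_hu)\|\le B_h,\qquad \|\nabla^2b(\widehat\eta_h+A_hu)-\nabla^2b(\widehat\eta_h)\|\le nB_h\|u\|/r.$$

**(A3)** $\|G(u)-u\|\le M\|u\|^2$ whenever $\|u\|\le\min\{r,1/M\}$.

Such constants exist for every data set satisfying (A1). Define the leverages $\nu_h=B_h\|A_h\|_F^2$, and let
$$\nu=\max_h\nu_h,\qquad\kappa=\Big\|\frac1n\sum_hB_hA_h^\top A_h\Big\|,\qquad v\ge\Big\|\frac1n\sum_h\nu_hB_hA_h^\top A_h\Big\|,$$
where $v$ is any number satisfying the last inequality. The choice $v=\kappa\nu$ is always allowed. From $\nabla G(0)=I$ we get $\kappa\ge1$ and $\nu\ge D$, and Jensen's inequality gives $v\ge\kappa^2$.

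For $n\ge2$, $\varepsilon\in(0,1/2]$ and a sufficiently large absolute constant $C_0\ge1$, set
$$L=\log^2(eD)\log(n/\varepsilon),\qquad\delta_k=C_0\Big(\sqrt{\frac{vL}{n_k}}+\frac{\nu L}{n_k}\Big),\qquad\delta=\max_k\delta_k,\qquad\zeta=2\Big(\sum_kw_k\delta_k^2\Big)^{1/2}.$$

**Theorem 1.** *Assume (A1)–(A3) and*
$$\delta(1+Mr)\le1/16.\tag{4}$$
*The following statements hold on an event $\mathcal E$ of probability at least $1-\varepsilon$.*

*(a) For every $\beta$ with $\|\beta-\widehat\beta\|_H\le r$, each local problem in (3) has a unique solution, and*
$$\|\Phi(\beta)-\widehat\beta\|_H\le\zeta\min\{\|\beta-\widehat\beta\|_H,\,r\}.\tag{5}$$

*(b) Suppose the node is bounded, and choose $B_h=\tau^2/4$ and $r=\sqrt{\kappa D/v}$. Then the conclusion of (a) holds for every $\beta\in\mathbb R^D$. In this case (A2) follows from (4), and (A3) holds with either of*
$$M=2\sqrt\nu,\qquad M=\frac{\tau^3}8\sup_{\|u\|=1}\frac1n\sum_h\|A_hu\|^3.\tag{6}$$

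Since $\zeta\le1/8$, the iterates converge geometrically. In case (b), the first iterate lies within $\zeta r$ of $\widehat\beta$ wherever the algorithm starts. The next corollary states this for the whole network, in terms comparable to (1).

**Corollary 1.** *Suppose all nodes are bounded, with $d_j\le q$ and $\|x^j\|\le T$ on their supports, where $T\ge1$. Let $\widehat\beta_\pi$ minimize the pooled objective over $\mathcal D(\pi)$, and assume $\widehat\Sigma=n^{-1}\sum_hx_hx_h^\top\succ0$. Put*
$$\underline b=\min_{h,j}\lambda_{\min}\big(\nabla^2b_j(\widehat\beta_{\pi,j}^\top x_h)\big),\qquad V=\frac{q(p+1)T^6}{\underline b^2\lambda_{\min}(\widehat\Sigma)},\qquad\bar L=\log^2(eq^2p)\log(np/\varepsilon).$$
*If $m\ge Cq^2pV\bar L$, then with probability at least $1-\varepsilon$,*
$$\|\Phi_\pi(\beta)-\widehat\beta_\pi\|_H\le C\sqrt{\frac{V\bar LK}{n}}\;\|\beta-\widehat\beta_\pi\|_H\qquad\text{for all }\beta\in\mathcal D(\pi).$$
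*Here $H$ is the block-diagonal Hessian of the whole network.*

On the event used by Ye et al. (2022), we have $\underline b\ge\underline b_p$. For an i.i.d. sample, $\lambda_{\min}(\widehat\Sigma)\ge\lambda_{\min}(\Sigma)/2$ except with probability $(d+1)\exp\{-n\lambda_{\min}(\Sigma)/(8T^2(p+1))\}$ (Tropp, 2012). Hold $q$, $T$ and these two lower bounds fixed, and ignore logarithms. The factor $p^{3/2}/\sqrt m$ in (1) then becomes $\sqrt{pK/n}\le\sqrt{p/m}$. The required $m$ drops from $p^3$ to $p^2$, and the ball becomes the whole parameter space.

The eigenvalues of $H$ lie between $\underline b\lambda_{\min}(\widehat\Sigma)$ and $T^4(p+1)$. Passing to the Frobenius norm therefore costs one factor $O(\sqrt p)$, however many iterations are run. Also, with $v=\kappa\nu$ we have $r\le1$, so (4) holds once $m\ge C(1+M)^2\kappa\nu L$. This is nearly linear in $p$ when the third moment in (6) is bounded.

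We now turn to unbounded variables.

**Corollary 2.** *Consider i.i.d. samples from a fixed GLDAG, with $n\to\infty$. Suppose $\widehat\beta\to\beta^*$ in probability. For a ball $\mathcal N$ centered at $\beta^*$, put*
$$W_l=\|Z_1\|^l\sup_{\beta\in\mathcal N}\|\nabla^lb(Z_1\beta)\|.$$
*Assume that $\mathbb EW_2^\alpha<\infty$ for some $\alpha>1$, that $\mathbb EW_3<\infty$, and that $n^{1/\alpha}\log n=o(m)$. Then, with probability tending to one, (5) holds on a ball of fixed radius, with*
$$\zeta=O_p\Big(\sqrt{\frac{\log n}m}+\frac{n^{1/\alpha}\log n}m\Big).$$
*If the node is bounded, $\alpha\ge3/2$ and $\mathbb E\|Z_1\|^{2\alpha}<\infty$, then contraction at this rate holds on all of $\mathbb R^D$.*

When $\alpha=2$ and $n=O(m)$, this gives the order $\log n/\sqrt m$ of (1) without any boundedness assumption.

The proof of Theorem 1 conditions on the pooled data, which makes $\widehat\beta$ nonrandom. It then controls gradient increments from $\widehat\beta$ rather than Hessians. The main tool is a Bernstein-type inequality for these nonlinear increments (Lemma 1). It adapts the chaining method of Rudelson (1999) and Rudelson and Vershynin (2008); Jambulapati et al. (2024) use related chaining to subsample the values of generalized linear losses. No scalar contraction principle is needed, so vector-valued nodes cause no difficulty. Leverage conditions and random splits appear earlier in the analysis of distributed Newton steps by Wang et al. (2018).

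### 4.2 Convergence rate for the Group Lasso

Let $\rho(\beta)=\sum_{i\prec_\pi j}\lambda_i\|\beta_i\|$, where $\beta_i$ is the block of $\beta$ belonging to $X_i$ and $\lambda_i>0$. The intercept is not penalized. DARLS takes all $\lambda_i$ equal.

Put $\mu_0=\lambda_{\min}(H)$, choose any $\mu\ge\lambda_{\max}(H)$, and let $\widehat\theta=\mu\widehat\beta-\nabla\ell(\widehat\beta)$. The edge $i\to j$ is selected exactly when $\|\widehat\theta_i\|>\lambda_i$. Define
$$\Delta=\min_i\min\big\{\lambda_i,\ \big|\|\widehat\theta_i\|-\lambda_i\big|\big\},\qquad\Lambda=\Big(\sum_i\lambda_i^2\Big)^{1/2},\qquad\Gamma=\Big(\frac\mu{\mu_0}\Big)^2\frac\Lambda\Delta.$$
We call the solution *nondegenerate* if $\Delta>0$, which is the usual strict complementarity condition. If $\rho=0$, we regard the solution as nondegenerate and set $\Gamma=1$.

**Theorem 2.** *Assume the conditions of Theorem 1, and let the solution be nondegenerate. On $\mathcal E$, for every starting point covered by Theorem 1 and every $t\ge1$,*
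$$\|\beta^{(t)}-\widehat\beta\|_H\le C\,\Gamma\,\zeta^{2(t-1)}\min\{\|\beta^{(0)}-\widehat\beta\|_H,\,r\}.$$

The bound holds from the first iteration, and the local solutions need not select the same edges. The next proposition shows that $\Gamma$ can be controlled without signal strength or irrepresentability conditions.

**Proposition 1.**

*(a) Suppose $\nabla\ell$ is $\mu$-Lipschitz on $\mathbb R^D$. Draw the $\lambda_i$ independently and uniformly from $[\lambda,(1+\iota)\lambda]$, where $\lambda>0$ and $0<\iota\le1$, and assume (A1) for these weights. For any fixed data, $\Lambda/\Delta\le4p^{3/2}/(\iota\varepsilon)$ with probability at least $1-\varepsilon$.*

*(b) Consider i.i.d. samples from a fixed GLDAG whose nodes are bounded as in Corollary 1. Suppose $\mathbb E\ell$ has a minimizer $\beta^*$. Let all $\lambda_i$ equal a deterministic $\lambda_n>0$ with $\sqrt n\lambda_n=O(1)$, and take $\mu=T^4(p+1)$. Then $\widehat\beta\to\beta^*$ in probability and $\Gamma=O_p(1)$.*

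Part (b) is the asymptotic setting of Ye et al. (2022). In that setting, if $\log n=o(m)$, the error of DARLS after $t$ iterations is at most
$$O_p(1)\,\big(CK\log n/n\big)^{t-1}.$$
With probability tending to one, this holds simultaneously for all $t\ge1$, all starting points and all of the finitely many orderings. The bound obtained from (1) is $(C\log n/\sqrt m)^t$, for starting points in a fixed ball.

The difficulty in proving Theorem 2 is that averaging does not commute with the proximal map, an obstacle emphasized by Yuan, Zaheer and Reddi (2021). We bound the resulting error in two ways. Far from $\widehat\beta$ it is limited by the size of the penalty, and near $\widehat\beta$ it is quadratic in the current error. The iterates cross the range between these regimes only once.

### 4.3 Lower bounds

Let $\varsigma$ be the spectral radius of the Jacobian of $\Phi$ at $\widehat\beta$. A bound $\|\beta^{(t)}-\widehat\beta\|\le C\vartheta^t\|\beta^{(0)}-\widehat\beta\|$, valid for all $t$ and all nearby starting points, forces $\vartheta\ge\varsigma$ in any norm.

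**Theorem 3.** *Let $\rho=0$.*

*(a) Take any data satisfying the conditions of Theorem 1 with $\varepsilon=n^{-4}$. Put $Q_h=A_h^\top\nabla^2b(\widehat\eta_h)A_h$ and $v_0=\|n^{-1}\sum_hQ_h^2\|$. Then $v_0\ge D/d_j$, and*
$$\mathbb E[\varsigma\,1_{\mathcal E}]\ge\frac{(v_0-1)(K-1)}{2n}-\frac1{n^2}.$$

*(b) Let $X_1,X_2$ be uniform on $N$ classes and $X_3$ uniform on $\{0,1\}$, all independent. Take $n=N^4$ and consider node 3, placed last, so that $D=2N-1$. Let $B_h=1/4$. With probability tending to one as $N\to\infty$, (A1) holds, $\kappa\le2$ and $\nu\le2D$. On the same event, every machine with $n_k\le D^2/16$ has a starting point at which its local objective is unbounded below.*

*(c) Let $X_1$ be standard exponential, and let $X_2\mid X_1$ be Poisson with mean $e^{\gamma X_1}$. Consider node 2, placed last, and two machines of equal size. If $0<\gamma<1$, then Corollary 2 applies and $\zeta\to0$ in probability. If $\gamma>1$, then $\liminf_n\mathbb P(\varsigma>t)>0$ for every $t$.*

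For the last node of an ordering, $D/d_j\ge p$. Part (a) thus shows that the rate $pK/n$ is optimal up to logarithms when $p,K\ge2$. For a scalar node, $v_0$ is the smallest value of $v$ obtained by replacing $B_h$ with $b''(\widehat\eta_h)$.

In the network of part (b), Theorem 1 gives global convergence once $m\ge CD^2\log^3D$. Hence the quadratic dependence on dimension cannot be improved in general. In part (c), the Fisher information is finite exactly when $\gamma<1$. So some tail condition is necessary in any unbounded version of (1).

## 5 Discussion

For categorical and bounded data, the distributed solver in DARLS needs neither a warm start nor a line search once the local samples are large enough. We have determined its geometric rate and its worst-case local sample size up to logarithms. The analysis covers multi-logit nodes, growing $p$ and unbounded variables.

Like the analysis of Ye et al. (2022), ours assumes exact local solutions and concerns the score of a given ordering. It does not address the running time of the annealing search. For unbounded families such as the Poisson, our guarantee is local, and the boundary case $\gamma=1$ of Theorem 3(c) is open. When $p$ grows, we have bounded $\Gamma$ only for slightly randomized penalty weights. For a common weight, Theorem 2 still applies with the data-dependent $\Gamma$, and Theorem 1 needs no nondegeneracy at all.

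## Supplementary material

### S.1 Concentration of gradient increments

Define $G_k(u)=n_k^{-1}\sum_{h\in\mathcal I_k}A_h^\top g_h(u)$ and $R_k=G_k-G$, so that $\sum_kw_kR_k=0$. Condition (4) implies
$$D\le\nu\le\nu L\le m/16.\tag{7}$$
Put $s=2\log(n/\varepsilon)$, which is at least $\log(eD)$. Write $\|\cdot\|_s$ for the $L^s$ norm of a random variable, $\mathbb B$ for the Euclidean unit ball of $\mathbb R^D$, and $N(\cdot)$ for covering numbers. We use four known results.

**(F1) Comparison and symmetrization.** Let $a_1,\dots,a_n$ belong to a normed space. Let the $h_i$ be i.i.d. uniform on $[n]$ and the $\sigma_i$ be independent random signs. Then
$$\Big\|\,\Big\|\frac1{n_k}\sum_{h\in\mathcal I_k}a_h-\frac1n\sum_ha_h\Big\|\,\Big\|_s\le\frac2{n_k}\Big\|\,\Big\|\sum_{i\le n_k}\sigma_ia_{h_i}\Big\|\,\Big\|_s.$$
This is the comparison of sampling with and without replacement (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for the vector form), followed by symmetrization.

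**(F2) Matrix Chernoff bound.** Let $Y_i$ be independent positive semidefinite $D\times D$ matrices with $\|Y_i\|\le R$. Then $\big\|\,\|\sum_iY_i\|\,\big\|_s\le C(\|\sum_i\mathbb EY_i\|+Rs)$. This follows by integrating the tail bound in Tropp (2012, Theorem 1.1).

**(F3) Dual Sudakov inequality.** For any norm $|\cdot|$ on $\mathbb R^D$ and a standard Gaussian vector $g$, we have $t\sqrt{\log N(\mathbb B,|\cdot|,t)}\le C\,\mathbb E|g|$ (Ledoux and Talagrand, 1991, (3.15)).

**(F4) Dudley's inequality.** Suppose a process on $(\mathcal T,\mathsf d)$ has sub-Gaussian increments with respect to $S\mathsf d$ and vanishes at one point. Then its supremum has $L^s$ norm at most
$$CS\Big(\int_0^\infty\sqrt{\log N(\mathcal T,\mathsf d,t)}\,dt+\sqrt s\,\operatorname{diam}\mathcal T\Big)$$
(Vershynin, 2018, Theorem 8.1.6).

**Lemma 1.** *Let $f_h:\mathbb B\to\mathbb R^{d_j}$ be fixed maps with $f_h(0)=0$ and $\|f_h(u)-f_h(u')\|\le B_h\|A_h(u-u')\|$. Then*
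$$\Big\|\sup_{u\in\mathbb B}\Big\|\frac1{n_k}\sum_{h\in\mathcal I_k}A_h^\top f_h(u)-\frac1n\sum_hA_h^\top f_h(u)\Big\|\,\Big\|_s\le C\Big(\sqrt{\frac{vL}{n_k}}+\frac{\nu L}{n_k}\Big).$$

*Proof.* By (F1), it suffices to bound $2/n_k$ times the $L^s$ norm of the supremum of
$$X(u,z)=\sum_{i\le n_k}\sigma_i\langle A_{h_i}z,f_{h_i}(u)\rangle,\qquad(u,z)\in\mathbb B^2.$$
Introduce the norm $|u|=\max_h\|A_hu\|/\|A_h\|_F$, which is at most $\|u\|$. Since $B_h\|A_h\|_F=\sqrt{\nu_hB_h}$,
$$\big|\langle A_hz,f_h(u)\rangle-\langle A_hz',f_h(u')\rangle\big|\le\sqrt{\nu_hB_h}\,\big(\|A_hu\|\,|z-z'|+\|A_hz'\|\,|u-u'|\big).$$
Given the $h_i$, the process $X$ therefore has sub-Gaussian increments with respect to $S(|u-u'|+|z-z'|)$, where
$$S^2=\Big\|\sum_i\nu_{h_i}B_{h_i}A_{h_i}^\top A_{h_i}\Big\|.$$

Each function $g\mapsto\|A_hg\|/\|A_h\|_F$ is 1-Lipschitz and has Gaussian mean at most one. Gaussian concentration gives $\mathbb E|g|\le1+\sqrt{2\log n}$. We use the volume bound $N\le(3/t)^D$ for $t\le1/D$ and (F3) for larger $t$. This yields
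$$\int_0^1\sqrt{\log N(\mathbb B,|\cdot|,t)}\,dt\le\int_0^{1/D}\sqrt{D\log(3/t)}\,dt+C\sqrt{\log n}\int_{1/D}^1\frac{dt}t\le C\sqrt L.$$
Products of nets cover $\mathbb B^2$, so (F4) bounds the conditional $L^s$ norm of $\sup X$ by $CS\sqrt L$.

The summands in $S^2$ have norm at most $\nu^2$. Thus (F2) gives $\|S\|_s\le C(\sqrt{n_kv}+\nu\sqrt s)$. The claim follows because $s\le2L$. ∎

**Lemma 2.** *For a bounded node with $B_h=\tau^2/4$,*
$$\Big\|\sup_{u\in\mathbb R^D}\|R_k(u)\|\Big\|_s\le C\sqrt{\kappa DL/n_k}.$$

*Proof.* We first find at most $4n^5$ half-spaces in $\mathbb R^{d_j}$ with the following property. If $\eta$ and $\eta'$ belong to exactly the same ones, then $\|\nabla b(\eta)-\nabla b(\eta')\|\le\tau/n$.

For a scalar node, $b'$ is increasing and its range has length at most $\tau$. So $n$ half-lines suffice.

For a multi-logit node, put $\eta_0=0$, and let $P_a$ and $P_a'$ be the class probabilities at $\eta$ and $\eta'$. Use the half-spaces $\eta_a-\eta_c\ge\operatorname{logit}(l/n^3)$, for $a\ne c$ and $0<l<n^3$. If $\eta$ and $\eta'$ belong to the same ones, their ratios $P_a/(P_a+P_c)$ differ by at most $n^{-3}$. Hence $|P_aP'_c-P'_aP_c|\le n^{-3}$. Summing over $c$ gives $|P_a-P_a'|\le d_jn^{-3}$. This proves the property, since $d_j\le n$ and $\tau\ge1$.

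Pull these half-spaces back by the $n$ maps $u\mapsto\widehat\eta_h+A_hu$. This gives at most $4n^6$ half-spaces in $\mathbb R^D$, which produce at most $(4n^6+1)^{D+1}$ membership patterns. Let $\mathcal U$ contain one point with each pattern, so that $\log|\mathcal U|\le CD\log n$. By (7), each $u$ has a representative $u'\in\mathcal U$ with
$$\|R_k(u)-R_k(u')\|\le\frac{2\tau}n\max_h\|A_h\|\le\frac{4\sqrt\nu}n\le\frac1{\sqrt n}.$$

Apply (F1) to the maximum over $\mathcal U$. Up to a factor of two, the Euclidean norm is a maximum over a $1/2$-net of the sphere with at most $5^D$ points $z$. By (2), $|\langle A_hz,g_h(u)\rangle|\le2\sqrt{B_h}\|A_hz\|$. Given the $h_i$, each resulting signed sum is therefore sub-Gaussian with parameter $2\widetilde S$, where $\widetilde S^2=\|\sum_iB_{h_i}A_{h_i}^\top A_{h_i}\|$.

The maximum of these sums has conditional $L^s$ norm at most $C\widetilde S\sqrt{D\log n+s}\le C\widetilde S\sqrt{DL}$. Finally, (F2) and (7) give $\|\widetilde S\|_s\le C\sqrt{n_k\kappa+\nu s}\le C\sqrt{n_k\kappa}$. ∎

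### S.2 Proofs of Theorem 1 and its corollaries

*Proof of Theorem 1.* **Step 1: the conditions for a bounded node.** We have $\tau\|A_h\|\le2\sqrt\nu$. By (2),
$$\|\nabla^2b(\widehat\eta_h+A_hu)-\nabla^2b(\widehat\eta_h)\|\le2\sqrt\nu B_h\|u\|.$$
Since $v\ge\kappa$, we have $r\le\sqrt D$. Then (7) gives $2\sqrt\nu\,r\le n$, and (A2) follows.

Let $M=2\sqrt\nu$ and $M\|u\|\le1$. Integrating the last inequality of (2) gives
$$e^{-tM\|u\|}I\preceq\nabla G(tu)\preceq e^{tM\|u\|}I,\qquad 0\le t\le1.$$
Hence $\|\nabla G(tu)-I\|\le2tM\|u\|$, and integrating over $t$ gives (A3). For the second choice in (6), Taylor's formula and (2) give
$$\langle z,G(u)-u\rangle\le\frac{\tau^3}{8n}\sum_h\|A_hz\|\,\|A_hu\|^2,$$
and (A3) follows from Hölder's inequality.

**Step 2: the event $\mathcal E$.** We show that, with probability at least $1-\varepsilon$, every $k$ satisfies
$$\|R_k(u)\|\le\delta_k\min\{\|u\|,r\}.\tag{8}$$
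This is claimed for $\|u\|\le r$ in case (a), and for all $u$ in case (b).

Apply Lemma 1 to $f_h(u)=g_h(r_lu)/r_l$, where $r_l=2^{-l}r$ and $0\le l\le\lceil2\log_2n\rceil$. Apply it also to $f_h(u)=\nabla^2b(\widehat\eta_h)A_hu$. In case (b), apply Lemma 2 as well. Since $n\ge16$, this involves at most $n^2$ random variables over all machines. By Markov's inequality, each is at most $e$ times its $L^s$ bound, except on an event of total probability $n^2e^{-s}\le\varepsilon$. For large $C_0$, we obtain (8) in each of three ranges.

- If $r/n^2\le\|u\|\le r$, use the index $l$ with $r_l/2\le\|u\|\le r_l$.
- If $\|u\|\le r/n^2$, then (A2) gives $\|A_h^\top[g_h(u)-\nabla^2b(\widehat\eta_h)A_hu]\|\le\nu\|u\|/n$. So $R_k(u)$ is within $2\nu\|u\|/n$ of its linearization, which we have bounded.
- If $\|u\|>r$ in case (b), use Lemma 2 and the identity $\sqrt{\kappa DL/n_k}=r\sqrt{vL/n_k}$.

**Step 3: the local solutions.** By (A3), (4) and (8),
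$$\|G_k(u)-u\|\le\delta_k\|u\|+M\|u\|^2\le\|u\|/4\qquad\text{for }\|u\|\le4\delta r.\tag{9}$$
In particular $\nabla G_k(0)\succ0$. The local design thus has full rank, and $\ell_k$ is strictly convex.

Put $u_0=H^{1/2}(\beta-\widehat\beta)$, $a=\min\{\|u_0\|,r\}$ and $\widehat z=-\nabla\ell(\widehat\beta)\in\partial\rho(\widehat\beta)$. In the coordinates $u=H^{1/2}(\xi-\widehat\beta)$, the smooth part of the local objective has gradient
$$G_k(u)-R_k(u_0)-H^{-1/2}\widehat z.$$
Use the subgradient inequality for $\rho$ together with (8) and (9). For $\|u\|\le4\delta r$, the local objective exceeds its value at $u=0$ by at least
$$\int_0^1\langle G_k(tu),u\rangle\,dt-\langle R_k(u_0),u\rangle\ge\tfrac38\|u\|^2-\delta_ka\|u\|.$$
This is positive when $\|u\|=4\delta r$. By strict convexity there is a unique global minimizer $\xi_k$, and its coordinate vector $u_k$ lies inside this sphere.

For some $z_k\in\partial\rho(\xi_k)$, the optimality condition reads
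$$G_k(u_k)+H^{-1/2}(z_k-\widehat z)=R_k(u_0).\tag{10}$$
Take the inner product with $u_k$. Monotonicity of $\partial\rho$ gives $\frac34\|u_k\|^2\le\delta_ka\|u_k\|$. Substituting back into (10), we obtain
$$\|u_k\|\le2\delta_ka,\qquad\|H^{-1/2}(z_k-\widehat z)\|\le4\delta_ka.\tag{11}$$
Therefore $\|\sum_kw_ku_k\|\le2a\sum_kw_k\delta_k\le\zeta a$, which is (5). ∎

*Proof of Corollary 1.* For each node, $B_h\le T^2$ and $\|Z_h\|_F^2\le q(p+1)T^2$. Also
$$H\succeq\frac{\underline b}{n}\sum_hZ_h^\top Z_h\succeq\underline b\,\lambda_{\min}(\widehat\Sigma)I.$$
Hence $\kappa\le T^2/\underline b$ and $\kappa\nu\le V$. Moreover $D\le q^2p$.

Apply Theorem 1(b) with $v=\kappa\nu$, $M=2\sqrt\nu$ and failure probability $\varepsilon/p$. Then $Mr=2\sqrt D$. The assumption on $m$ gives $\delta_k\le2C_0\sqrt{V\bar L/n_k}$, and it implies (4). It follows that $\zeta\le4C_0\sqrt{V\bar LK/n}$. Take a union bound over the nodes and add the squared errors. ∎

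*Proof of Corollary 2.* The joint law of a GLDAG is equivalent to the product of its base measures. By minimality, no nonzero affine function of $x^1,\dots,x^p$ vanishes almost surely. Thus $H^*=\mathbb E[Z_1^\top\nabla^2b(Z_1\beta^*)Z_1]\succ0$. The law of large numbers and $\mathbb EW_3<\infty$ give $H\to H^*$ in probability.

For a small constant $r$, the ball $\|\beta-\widehat\beta\|_H\le r$ lies in $\mathcal N$ with probability tending to one. Let $W_{lh}$ be the value of $W_l$ at observation $h$. Then (A2) and (A3) hold with
$$B_h=\frac{W_{2h}+CW_{3h}/n}{\|Z_h\|^2},\qquad M=\frac Cn\sum_hW_{3h}=O_p(1).$$
We have $\nu_h\le CW_{2h}+O_p(1)$ uniformly in $h$, and $\sum_hW_{2h}^\alpha=O_p(n)$. Hence $\nu=O_p(n^{1/\alpha})$, and we may take $v=n^{-1}\sum_h\nu_h^2=O_p(1+n^{2/\alpha-1})$. With $\varepsilon=1/n$, this gives the stated order for $\delta$ and $\zeta$. In particular, (4) holds with probability tending to one.

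For the last assertion, use Theorem 1(b). Now $\nu_h\le C\|Z_h\|^2$ and $r\le\sqrt D$, and the second choice of $M$ in (6) is $O_p(1)$. The same calculation applies. ∎

### S.3 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Let $a_t=\min\{\|\beta^{(t)}-\widehat\beta\|_H,r\}$. Theorem 1 gives $a_{t+1}\le\zeta a_t$. For $t\ge1$ it also gives $a_t=\|\beta^{(t)}-\widehat\beta\|_H\le2\delta r$, so that $Ma_t\le1/8$.

Consider a step with $t\ge1$, in the notation of Step 3 above with $a=a_t$. Bars denote averages with weights $w_k$. Averaging (10) cancels its right-hand side, which gives
$$\bar u+H^{-1/2}(\bar z-\widehat z)=\omega,\qquad\text{where }\omega=-\sum_kw_k[G_k(u_k)-u_k].\tag{12}$$
By (9) and (11), $\|\omega\|\le\zeta^2(a/2+Ma^2)\le\frac34\zeta^2a$. If $\rho=0$, this already proves the theorem.

**Step 1: the error caused by averaging.** The penalty is the support function of a product of balls with radii $\lambda_i$, with radius zero for the intercept. Let $\Pi$ be the Euclidean projection onto this set. Then $z\in\partial\rho(\xi)$ if and only if $z=\Pi(\mu\xi+z)$. Put
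$$\theta_k=\mu\xi_k+z_k,\qquad J=\sum_kw_k\Pi(\theta_k)-\Pi(\bar\theta),\qquad z'=\bar z-J,\qquad\xi'=\bar\xi+J/\mu.$$
Since $z'=\Pi(\bar\theta)$ and $\mu\xi'+z'=\bar\theta$, we have $z'\in\partial\rho(\xi')$. With $u'=H^{1/2}(\xi'-\widehat\beta)$, equation (12) becomes
$$u'+H^{-1/2}(z'-\widehat z)=\omega-(I-H/\mu)H^{-1/2}J.$$
Monotonicity of $\partial\rho$ gives $\|u'\|\le\|\omega\|+\|J\|/\sqrt{\mu_0}$. Also $\|u'-\bar u\|\le\|J\|/\sqrt\mu$. Therefore
$$\|\bar u\|\le\tfrac34\zeta^2a+2\|J\|/\sqrt{\mu_0}.\tag{13}$$

**Step 2: two bounds on $J$.** The range of $\Pi$ lies in a ball of radius $\Lambda$, so $\|J\|\le2\Lambda$.

Because $\Delta>0$, the map $\Pi$ is differentiable at $\widehat\theta$. We claim that, for all $y$,
$$\|\Pi(\widehat\theta+y)-\Pi(\widehat\theta)-\nabla\Pi(\widehat\theta)y\|\le2\|y\|^2/\Delta.\tag{14}$$
It suffices to check this on each penalized block. If $\|y_i\|\ge\Delta$, it holds because $\Pi$ and its derivative are nonexpansive. If $\|y_i\|<\Delta$, the segment from $\widehat\theta_i$ to $\widehat\theta_i+y_i$ misses the sphere of radius $\lambda_i$. Inside that sphere the projection is the identity. Outside it the projection is $\theta\mapsto\lambda_i\theta/\|\theta\|$, whose second derivative along $y_i$ has norm at most $2\|y_i\|^2/\lambda_i$. Since $\lambda_i\ge\Delta$, this proves (14).

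By (11), $\|\theta_k-\widehat\theta\|\le6\mu\delta_ka/\sqrt{\mu_0}$. The affine part of $\Pi$ cancels in $J$. So (14) and Jensen's inequality give
$$\|J\|\le\frac4\Delta\sum_kw_k\|\theta_k-\widehat\theta\|^2\le\frac{36\mu^2\zeta^2a^2}{\mu_0\Delta}.$$
Set $c_1=4\Lambda/\sqrt{\mu_0}$ and $c_0=\mu_0^{3/2}\Delta/(288\mu^2)$, so that $c_1/c_0=1152\,\Gamma$. Then (13) yields
$$a_{t+1}\le\tfrac34\zeta^2a_t+\min\Big\{c_1,\frac{\zeta^2a_t^2}{4c_0}\Big\},\qquad t\ge1.\tag{15}$$

**Step 3: solving the recursion.** Fix $t\ge1$; we may assume $a_t>0$. Call a step $l\in\{1,\dots,t-1\}$ *slow* if $a_{l+1}>\zeta^2a_l$. At a slow step, (15) implies both
$$a_{l+1}\le4c_1\qquad\text{and}\qquad a_{l+1}\le\zeta^2a_l^2/c_0.$$
Let $N$ be the number of slow steps. Every step contracts by at least $\zeta$. So if $N\le1$, then $a_t\le\zeta^{2t-2}a_0$, which suffices because $\Gamma\ge1$.

If $N\ge2$, the last slow step starts from $a_l\le4c_1\zeta^{N-2}$. Its ratio $a_{l+1}/a_l$ is therefore at most $4(c_1/c_0)\zeta^N$. Multiply the ratios for step 0, the first $N-1$ slow steps, the last slow step and the remaining steps:
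$$\frac{a_t}{a_0}\le\zeta\cdot\zeta^{N-1}\cdot\frac{4c_1}{c_0}\zeta^N\cdot\zeta^{2(t-1-N)}=\frac{4c_1}{c_0}\,\zeta^{2t-2}.\qquad∎$$

*Proof of Proposition 1(a).* Define
$$\psi_i(\beta_i)=\inf_{\beta_{-i}}\Big\{\ell(\beta)+\sum_{l\ne i}\lambda_l\|\beta_l\|\Big\}.$$
This function is finite and convex, and it does not depend on $\lambda_i$. Moreover $\psi_i-\frac\mu2\|\cdot\|^2$ is an infimum of concave functions, hence concave. So $\psi_i$ has a $\mu$-Lipschitz gradient. At $\widehat\beta_i$ the infimum is attained by $\widehat\beta_{-i}$, which gives $\nabla\psi_i(\widehat\beta_i)=\nabla_i\ell(\widehat\beta)$.

If $\widehat\beta_i=0$, then $\|\widehat\theta_i\|=\|\nabla\psi_i(0)\|$. Otherwise $\|\nabla\psi_i(\widehat\beta_i)\|=\lambda_i$ and $\|\widehat\theta_i\|-\lambda_i=\mu\|\widehat\beta_i\|$. In both cases,
$$\big|\|\widehat\theta_i\|-\lambda_i\big|\ge\big|\|\nabla\psi_i(0)\|-\lambda_i\big|.$$
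Given the other weights, the right side is below $\varepsilon\iota\lambda/(2p)$ with probability at most $\varepsilon/p$. A union bound and $\Lambda\le2\lambda\sqrt p$ complete the proof. ∎

*Proof of Proposition 1(b).* We combine the limit argument of Knight and Fu (2000) with a Lipschitz parametrization of the kind used by Drusvyatskiy and Lewis (2011). Passing to subsequences, we may assume $\sqrt n\lambda_n\to\lambda_\infty\in[0,\infty)$.

As in the proof of Corollary 2, $H^*\succ0$. By the same equivalence of measures, $X_j$ has a positive definite conditional covariance given its predecessors. Hence $\Xi_n=\sqrt n\nabla\ell(\beta^*)$ converges in law to a nondegenerate Gaussian vector $\Xi$.

Let $\varrho(u)$ be the directional derivative of $\sum_i\|\beta_i\|$ at $\beta^*$. Consider the convex functions
$$u\mapsto n\big[F(\beta^*+u/\sqrt n)-F(\beta^*)\big]-\langle\Xi_n,u\rangle.$$
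They converge in probability to the strongly convex function $\frac12u^\top H^*u+\lambda_\infty\varrho(u)$. The convergence is pointwise, and therefore uniform on compact sets. It follows that $(\Xi_n,\sqrt n(\widehat\beta-\beta^*))$ converges in law to $(\Xi,U)$, where $U$ is the unique solution of
$$-\Xi-H^*U\in\lambda_\infty\partial\varrho(U).$$
In particular $\widehat\beta\to\beta^*$ and $H\to H^*$ in probability.

Put $Y=\mu U-\Xi-H^*U$. Then $U=\operatorname{prox}_{\lambda_\infty\varrho/\mu}(Y/\mu)$, so $\Xi=(\mu I-H^*)U-Y$ is a fixed Lipschitz function of $Y$. A Lipschitz map of $\mathbb R^D$ into itself sends null sets to null sets. Since $\Xi$ has a density, $\mathbb P(\|Y_i\|=\lambda_\infty)=0$.

If $\beta_i^*=0$, Taylor's formula shows that $\sqrt n\,\widehat\theta_i$ converges in law to $Y_i$. Thus $\sqrt n\,\big|\|\widehat\theta_i\|-\lambda_n\big|$ has an almost surely positive limit in law. If $\beta_i^*\ne0$, then $\|\widehat\theta_i\|-\lambda_n\to\mu\|\beta_i^*\|>0$ in probability. Therefore $\lambda_n/\Delta=O_p(1)$, and so $\Gamma=O_p(1)$. ∎

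### S.4 Proof of Theorem 3

Put $E_k=\nabla G_k(0)-I$, so that $\sum_kw_kE_k=0$. Suppose all the matrices $I+E_k$ are positive definite. The implicit function theorem, applied to (10) with $\rho=0$, shows that the Jacobian of $\Phi$ in the coordinates $u$ is
$$I-\sum_kw_k(I+E_k)^{-1}=-\sum_kw_kE_k(I+E_k)^{-1}E_k.\tag{16}$$

*Proof of (a).* The matrices $Q_h$ have average $I$ and rank at most $d_j$. Hence
$$Dv_0\ge\frac1n\sum_h\operatorname{tr}Q_h^2\ge\frac1{nd_j}\sum_h(\operatorname{tr}Q_h)^2\ge\frac{D^2}{d_j}.$$
The variance formula for sampling without replacement gives
$$\mathbb EE_k^2=\frac{n-n_k}{n_k(n-1)}\Big(\frac1n\sum_hQ_h^2-I\Big).$$
Thus $S=\sum_kw_kE_k^2$ satisfies $\|\mathbb ES\|=(v_0-1)(K-1)/(n-1)$.

On $\mathcal E$ we have $\|E_k\|\le\delta<1$, so (16) gives $\varsigma\ge\|S\|/2$. For every partition, $0\preceq I+E_k\preceq nI$, so $\|S\|\le n^2$. Therefore $\mathbb E[\|S\|1_{\mathcal E}]\ge\|\mathbb ES\|-n^{-2}$, which proves the claim. ∎

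Parts (b) and (c) use a version of the classical consistency argument of Fahrmeir and Kaufmann (1985).

**Lemma 3.** *Consider a correctly specified logistic or Poisson regression with $\rho=0$ and true predictors $\eta_h^*=Z_h\beta^*$. Put $\mathcal J=\sum_hb''(\eta_h^*)Z_h^\top Z_h$ and $\chi=\max_h\|Z_h\mathcal J^{-1/2}\|$. If $D\chi^2\to0$ in probability, then (A1) holds with probability tending to one, and $\max_h|\widehat\eta_h-\eta_h^*|\to0$ in probability.*

*Proof.* Given the design, $\Xi=\mathcal J^{-1/2}n\nabla\ell(\beta^*)$ satisfies $\mathbb E\|\Xi\|^2=D$. Fix $c\in(0,1)$ and let $t=c/\chi$. On the ellipsoid $\|\beta-\beta^*\|_{\mathcal J}\le t$, every predictor moves by at most $c$. Hence every $b''$ changes by a factor of at most $e$.

On the boundary of this ellipsoid, $n[\ell(\beta)-\ell(\beta^*)]\ge t^2/(2e)-t\|\Xi\|$. This is positive with probability tending to one. By convexity, the minimizer then exists and lies inside the ellipsoid. ∎

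*Proof of (b).* Each of the $2N^2$ cells of $(X_1,X_2,X_3)$ has expected count $N^2/2$. With probability tending to one, all counts are within 10% of this value. We work on this event.

Let $\Sigma_Z=\mathbb EZ_1^\top Z_1$. Then $n^{-1}\sum_hZ_h^\top Z_h\succeq0.9\,\Sigma_Z$. By symmetry among the classes, $Z_h\Sigma_Z^{-1}Z_h^\top$ is constant, so it equals its mean $D$. Hence $D\chi^2=O(D^2/n)\to0$, and Lemma 3 gives $\max_h|\widehat\eta_h|\to0$ in probability. It follows that $\kappa\le1+o_p(1)$ and $\nu\le(1+o_p(1))D/0.9$.

Now suppose $n_k\le D^2/16\le N^2/4$. Some class $c$ of $X_1$ occurs at most $N/4$ times on machine $k$. Let $\mathcal S$ be the set of classes of $X_2$ occurring in these observations, so that $|\mathcal S|\le N/4$. Choose $\beta$ so that $Z\beta=t$ when $X_2\in\mathcal S$ and $Z\beta=-t$ otherwise. Choose a direction $\xi$ with $Z\xi=1\{X_1=c\}$.

Write $\mathbb P_k$ and $\mathbb P_n$ for the local and pooled empirical averages. The limiting slope of the local objective in direction $\xi$ is
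$$\mathbb P_k\big[1\{X_1=c\}(1-b'(Z\beta))\big]+\mathbb P_n\big[1\{X_1=c\}(b'(Z\beta)-X_3)\big].$$
As $t\to\infty$, the first term tends to zero by the choice of $\mathcal S$. The second term tends to
$$\mathbb P_n(X_1=c,X_2\in\mathcal S)-\mathbb P_n(X_1=c,X_3=1)\le\frac{1.1}{4N}-\frac{0.9}{2N}<0.$$
For a large finite $t$, the local objective is therefore unbounded below. ∎

*Proof of (c).* Let $Y_h=e^{\eta_h^*}$ be the conditional mean of observation $h$. Since $Y_h\ge1$, we have $\chi^2=O_p(\log^2n/n)$. Lemma 3 shows that $e^{\widehat\eta_h}/Y_h\to1$ uniformly in $h$ and that $\widehat\beta\to\beta^*$, both in probability.

Suppose $\gamma<1$, and pick $\gamma'\in(\gamma,1)$. For a small ball $\mathcal N$, we have $W_l\le C(1+X_1)^le^{\gamma'X_1}$. So Corollary 2 applies with any $\alpha\in(1,1/\gamma')$.

Now suppose $\gamma>1$. For $n\ge4$, both local designs have full rank almost surely. Use the left side of (16), and evaluate the Rayleigh quotient of $H$ relative to $\nabla^2\ell_k(\widehat\beta)$ in the intercept direction. For either $k$, this gives
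$$\varsigma\ge\tfrac12\lambda_{\max}\big((I+E_k)^{-1}\big)-1\ge\frac{\sum_he^{\widehat\eta_h}}{4\sum_{h\in\mathcal I_k}e^{\widehat\eta_h}}-1.\tag{17}$$

Fix $R>1$. Let $\mathcal A_h$ be the event that $Y_h>Rn^\gamma$, while all the other $Y_i$ are at most $n^\gamma$ and sum to at most $2n^\gamma/(\gamma-1)$. These events are disjoint.

We have $\mathbb P(Y_h>Rn^\gamma)=R^{-1/\gamma}/n$. Independently, the other $Y_i$ are all at most $n^\gamma$ with probability $(1-1/n)^{n-1}\ge1/e$. Given this, their sum has mean
$$n\int_0^{\log n}e^{(\gamma-1)x}\,dx\le\frac{n^\gamma}{\gamma-1}.$$
Markov's inequality now gives $\mathbb P(\bigcup_h\mathcal A_h)\ge R^{-1/\gamma}/(2e)$.

On $\mathcal A_h$, apply (17) to the machine that does not hold observation $h$. We conclude that $\varsigma\ge R(\gamma-1)/16-1$ with probability at least $R^{-1/\gamma}/(2e)-o(1)$. Since $R$ is arbitrary, the claim follows. ∎
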